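# EFX with general valuations: three agents can be guaranteed only Θ(log\* m) of m bads

Claude

*Autonomous unpublished manuscript*

**Abstract.** With monotone valuations for goods, envy-freeness up to any item (EFX) can be achieved by removing fewer items than there are agents. We determine what happens with bads. For every fixed number $n\ge 3$ of agents with monotone, not necessarily additive, costs, the number of bads out of $m$ that an EFX allocation can be guaranteed to cover is $\Theta(\log^* m)$, where $\log^*$ is the iterated logarithm. If we may also add $d\le m$ copies of items, the answer is $\Theta(d+\log^* m)$. The upper bound holds for submodular costs. For supermodular costs, it holds for every multiplicative approximation of EFX. We prove a weaker upper bound for envy-freeness up to any $k$ bads. Finally, two agents with identical non-additive valuations for goods and bads may have no EFX allocation, even if we add or remove a small constant fraction of the items.

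## 1 Introduction

We study the division of $m$ indivisible items among $n$ agents who have general valuations for bundles. An item is *generally good* for an agent if it never lowers their value for a bundle, and *generally bad* if it never raises it. An allocation is EFX if any envy disappears when we delete any one good from the envied bundle, or any one bad from the envious agent's bundle.

Aleksandrov (2020) asked whether envy should be eliminated by adding or by removing resources, and compared two thought experiments of this kind. Complete EFX allocations are now known not to exist in general, for goods or for bads. The question therefore has a literal version: how many items must we actually remove, or add as copies, before an EFX allocation exists?

For generally good items, it suffices to remove $n-1$ of them (Chaudhury et al., 2021). One might expect a similar bound for bads. Indeed, the simplest non-additive problems need no removal at all.

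**Example 1.** Three technicians supervise jobs of different durations. Jobs run in parallel, so a bundle costs the duration of its longest job, plus a tiny overhead per job. An envious technician with two jobs remains envious after dropping the shorter one. Hence, under EFX, an envious technician holds a single job. This is easy to arrange. Two technicians each take one of the two longest jobs, and the third takes everything else and envies nobody. ⋄

We show that the expectation is wrong. There are problems with three agents in which every EFX allocation covers only $O(\log^* m)$ bads. We also show that $\Omega(\log^* m)$ bads can always be covered.

## 2 Motivation

Example 1 works because a single long job has two properties. It is *minimal* for its holder, and it is *heavy* for the agent who takes everything else. A small disagreement between the agents can keep these properties apart.

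**Example 2.** Three flatmates share chores of four kinds, with $m/4$ chores of each kind. The chores have distinct positive weights below $W$. There are three ways to split four kinds into two pairs. Each flatmate dreads the two pairs of a different split.

Suppose that a bundle contains two chores whose kinds form a pair dreaded by $i$. Its cost to $i$ is then $W$ plus the weight of the lighter of the two chores, maximized over all such choices. Otherwise, its cost to $i$ is its largest weight. Here we require the EFX inequality for every chore. Lemma 1 will show that zero marginal costs are not essential.

An envious flatmate needs each of their chores to affect their cost. They therefore hold one chore, or two chores forming a pair that they dread. Such a bundle costs less than $W$ to the other two flatmates.

Suppose that three chores of each kind are allocated. Then every kind occurs in the bundle of some non-envious flatmate. There are three cases.

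- One flatmate is non-envious. They hold all four kinds and pay more than $W$, so they envy the others.
- Two are non-envious. Both pay less than $W$, so each holds at most two kinds. These kinds form a split that neither of them dreads. Both thus compare the two bundles by the heaviest chore, and one of them is envious.
- All three are non-envious. Then no bundle is empty. For each bundle, the lowest of its three costs is shared by two flatmates. The bundle for which this cost is least is the strict favourite of two flatmates.

Each case is contradictory. Every EFX allocation thus leaves out at least $m/4-2$ chores. ⋄

In Example 2, we can escape by discarding one kind. Our main construction replaces the kinds by a colouring that survives in every sufficiently large set of items.

## 3 Our contributions

Table 1 contains our results and the two existing results closest to them.

- For $n\ge3$ and generally bad items, there are problems in which each bundle of an EFX allocation with $d$ copies has at most $d+O(\log^* m)$ items (Theorem 1).
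- For fixed $n$, this order of magnitude can always be covered (Theorem 2 and Corollary 1).
- For generally bad items and no copies, there is a dichotomy. If all agents but at most one share a valuation, we can cover everything. Under any other pattern of shared valuations, the guarantee is $\Theta(\log^* m)$ (Corollary 2).
- Envy-freeness up to any $k$ bads may still force us to remove almost everything, even when $k$ is a small constant fraction of $m$ (Theorem 3).
- EFX may fail for two agents with identical valuations and generally good/bad items (Theorems 4 and 5). This settles the two open EFX entries in Table 1 of Aleksandrov (2020).

| property | items | agents | copies | items that can always be covered |
|---|---|---|---|---|
| EFX | gen. good | $\ge2$ | 0 | at least $m-n+1$ (Chaudhury et al., 2021) |
| EFX | gen. bad | $\ge 2$, identical | 0 | $m$ (Bérczi et al., 2020) |
| EFX | gen. bad | $\ge3$ | $d\le m$ | $\Theta(d+\log^*m)$ (Cor. 1) |
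| EFX | gen. good/bad | $\ge3$ | 0 | $\Theta(\log^*m)$ (Cor. 3) |
| EF$k$X | gen. bad | $\ge3$ | $<k$ | $O(\sqrt{km\log^*m})$ (Thm. 3) |
| EFX | gen. good/bad | 2, identical | $<m/20$ | fewer than $19m/20$, if $20\mid m$ (Thm. 5) |

*Table 1: Guarantees for general valuations. The number of agents is fixed.*

## 4 Related work

EFX was introduced for goods by Caragiannis et al. (2016) and extended to goods and bads by Aziz et al. (2019). Chaudhury et al. (2021) proved that monotone valuations for goods admit an EFX allocation leaving fewer than $n$ items unallocated. Some removal can be necessary (Akrami et al., 2026).

For bads, Christoforidis and Santorinaios (2024) gave a problem with three agents, six items and superadditive costs that has no complete EFX allocation. He and Tao (2026) gave additive counterexamples for $n\ge4$, and report a submodular one due to Christoforidis. They also explain that the obstacle is to find a bundle that is heavy for everyone and minimal for its holder. Our constructions exploit the same obstacle. These earlier results concern complete allocations, whereas ours bound every partial allocation.

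Zhou and Wu (2024), working with additive costs, noted that no analogue of the results on unallocated goods was known for bads. Tao et al. (2025) obtained one for monotone costs with binary marginals: an envy-free allocation leaves out at most $n-1$ items. Theorem 1 rules out an extension to all monotone, or all submodular, costs. Removal has also been studied for maximin shares (Ma and Wu, 2026), and copies of bads for EF1 with efficiency (Akrami et al., 2023). Envy-freeness up to any two goods was studied by Akrami et al. (2022).

For identical valuations, Bérczi et al. (2020) proved that complete EFX allocations of generally bad items exist. They, Aleksandrov (2020) and Bhaskar et al. (2024) gave identical valuations with no complete EFX allocation, but these use items whose sign depends on the bundle. The additive counterexample of Hosseini et al. (2023) has fixed signs but different valuations.

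We borrow several tools. The colour reduction in Lemma 2 is due to Cole and Vishkin (1986). Related two-colourings appear in lower bounds on hypergraph Ramsey numbers (Pudlák et al., 2024). Theorem 2 combines the top-trading cycles of Bhaskar et al. (2021) with Ramsey's theorem, used in the manner of Naor and Stockmeyer (1995). Lemma 1 is a version of the observation that supermodularity does not restrict strictly monotone preferences (Chambers and Echenique, 2009).

## 5 Formal preliminaries

### 5.1 Model

There are agents $[n]$ and items $[m]$, with $n,m\ge2$. Agent $i$ has a valuation $v_i:2^{[m]}\to\mathbb R$ with $v_i(\emptyset)=0$. When all items are generally bad, we use the non-decreasing *cost* $c_i=-v_i$. We write $\log^*m$ for the number of times that $\log_2$ must be applied to $m$ to reach a value of at most 1.

An *allocation* is a tuple $A=(A_1,\dots,A_n)$ of subsets of $[m]$. It *covers* the items in $\bigcup_iA_i$ and *removes* the others. It uses $\sum_i|A_i|-|\bigcup_iA_i|$ *copies*. With at most $d$ copies, any two bundles share at most $d$ items. An allocation is *complete* if it removes nothing and uses no copies.

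### 5.2 Axiomatic properties

**Definition 1 (EFX).** An allocation is *EFX* if the following hold whenever $v_i(A_i)<v_i(A_j)$:

1. $v_i(A_i)\ge v_i(A_j\setminus\{o\})$ for each $o\in A_j$ with $v_i(A_j\setminus\{o\})<v_i(A_j)$;
2. $v_i(A_i\setminus\{o\})\ge v_i(A_j)$ for each $o\in A_i$ with $v_i(A_i\setminus\{o\})>v_i(A_i)$.

**Definition 2 ($\alpha$-EF$k$X).** Let $\alpha\ge1$ and $k\ge1$. An allocation of generally bad items is *$\alpha$-EF$k$X* if
$$c_i(A_i\setminus K)\le\alpha\,c_i(A_j)$$
for all $i,j$ and all $K\subseteq A_i$ with $|K|=k$. We omit $\alpha$ when it is 1, and write $\alpha$-EFX for $\alpha$-EF1X.

EF1X implies EFX, and the two coincide when marginal costs are non-zero. The impossibility results below have non-zero marginals, and Theorem 2 gives EF1X. The convention for zero marginals thus does not affect our bounds for bads.

### 5.3 Ranks and costs

A *rank* is a non-decreasing function $r:2^{[m]}\to\{0,1,2,\dots\}$ with $r(\emptyset)=0$. We design ranks and then convert them into costs.

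**Lemma 1.** *Let $r$ be a rank and $\alpha\ge1$.*

1. *There is a strictly increasing weighted coverage (hence submodular) cost $c$ such that $r(S)<r(T)$ implies $c(S)<c(T)$.*
2. *There is a strictly increasing supermodular cost $c$ such that $r(S)<r(T)$ implies $\alpha\,c(S)<c(T)$.*

*Proof.* Fix $L>\alpha2^m$. For part 1, take one element of weight $L^{-r(F)}$ for each $F\subseteq[m]$, and let item $o$ cover the elements $F$ with $o\notin F$. Adding $o$ to $S$ newly covers $F=S$, so the cost is strictly increasing. The weight left uncovered by $S$ is $\sum_{F\supseteq S}L^{-r(F)}$. This lies between $L^{-r(S)}$ and $2^mL^{-r(S)}$, which gives the claim.

For part 2, let $c(S)=\sum_{\emptyset\ne F\subseteq S}L^{r(F)}$. Its marginals are positive and grow with $S$. If $r(S)<r(T)$, then $T\neq\emptyset$ and $\alpha c(S)\le\alpha2^mL^{r(S)}<L^{r(T)}\le c(T)$. ⋄

### 5.4 A colouring

**Lemma 2.** *For each $t\ge2$, there are an integer $s\ge 2$ with $s=O(\log^*t)$ and a colouring $\chi$ of the $s$-subsets of $[t]$ with colours $1,2,3$ such that every $(s+1)$-subset contains $s$-subsets of all three colours.*

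*Proof.* All sequences in this proof are increasing sequences in $[t]$. We proceed in three steps.

*Step 1: labels.* Call a function $f$ on $r$-tuples *proper* if $f(x_1,\dots,x_r)\ne f(x_2,\dots,x_{r+1})$ for every sequence. The identity is proper for $r=1$.

Let $f$ be proper with $N$ values, written in binary. Define $f'(x_1,\dots,x_{r+1})$ as the first bit position at which $f(x_1,\dots,x_r)$ and $f(x_2,\dots,x_{r+1})$ differ, together with the bit of the former at that position. If two consecutive values of $f'$ name the same position, their bits differ. Thus $f'$ is proper and has at most $2\lceil\log_2N\rceil$ values. Repeating this gives a proper $f$ with at most six values and $r=O(\log^*t)$.

Label position $p$ of a sequence by
$$z_p=\big(f(x_p,x_{p+1},\dots,x_{p+r-1}),\ f(x_p,x_{p+2},\dots,x_{p+2r-2})\big),$$
regarded as a number in $[36]$. The first coordinate shows that $z_p\ne z_{p+1}$, and the second that $z_p\ne z_{p+2}$.

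*Step 2: phases.* Call $p$ a *peak* if its label exceeds all other labels within distance 2. Peaks are at least 3 apart. From a position that is not a peak, we can move to a larger label within distance 2. There can be at most 35 such moves. Hence each position lies within distance 70 of a peak, and consecutive peaks are at most 141 apart.

If $a\le p<b$ for consecutive peaks $a,b$, give $p$ the *phase* $(p-a)/(b-a)\in\mathbb R/\mathbb Z$. From $p$ to $p+1$, the phase advances by $1/(b-a)$.

These arguments are local. Starting the moves at $p-70$ and at $p+71$ finds a peak on each side of $p$. So the phase of $p$ is defined by the $w=2r+287$ entries $x_{p-143},\dots,x_{p+143+2r}$ alone. We obtain a function $\psi$ on $w$-tuples such that
$$\psi(x_2,\dots,x_{w+1})-\psi(x_1,\dots,x_w)\in[1/141,\,1/3]\pmod 1.\tag{1}$$

*Step 3: colours.* Let $s=141w$. Sort an $s$-set, cut it into 141 consecutive $w$-tuples, and add their $\psi$-values modulo 1. Colour the set according to which of $[0,\frac13)$, $[\frac13,\frac23)$ and $[\frac23,1)$ contains the sum.

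Consider $x_1<\dots<x_{s+1}$. For $j=0,\dots,141$, let $\Psi_j$ be the sum for the set obtained by deleting $x_{jw+1}$. Passing from $\Psi_j$ to $\Psi_{j-1}$ shifts the $j$th tuple by one position and leaves the other tuples unchanged.

By (1), the points $\Psi_{141},\dots,\Psi_0$ move forward around the circle through a total distance of at least 1, in steps of at most $1/3$. They therefore meet all three half-open arcs. ⋄

## 6 EFX: generally bad items

### 6.1 Three or more agents: impossibility

Give each agent a *type* in $\{1,2,3\}$. We call the types *admissible* if no type has more than $n-2$ agents. Admissible types exist for every $n\ge3$. Agents of type $i$ use a rank $r_i$.

We first isolate the argument that we need. Fix $k\ge1$ and $d\ge0$, and suppose that certain bundles have been declared *large*. We call a bundle $S$:

- *$i$-loose* if $r_i(S\setminus K)=r_i(S)$ for some $K\subseteq S$ with $|K|=k$;
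- *$j$-heavy* if $r_j(S)\ge r_j(T)$ for some large $T$.

**Lemma 3.** *Suppose that the types are admissible and that the following hold.*

*(a) For every $S$, at least two of $r_1(S),r_2(S),r_3(S)$ equal their minimum.*

*(b) A large bundle is $i$-loose for every $i$. A $j$-heavy bundle is $i$-loose for every $i\ne j$.*

*(c) If $S$ is heavy for some type and $r_i(S)=r_{i'}(S')$ for some $i,i'$, then $|S\cap S'|>d$.*

*If an allocation with at most $d$ copies has a large bundle, then there are agents $a,b$ and a set $K\subseteq A_a$ with $|K|=k$ such that $r_i(A_a\setminus K)>r_i(A_b)$, where $i$ is the type of $a$.*

*Proof.* Assume that there are no such $a,b,K$. Call an agent *content* if their bundle has the smallest rank, for their type, among all bundles. By our assumption, each agent whose bundle is loose for their type is content.

Let the holder of a large bundle have type $j$. By (b), this agent is content. Hence every bundle is $j$-heavy. By (b) again, every agent whose type is not $j$ is content. There are at least two such agents, and we pick two.

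*Case 1: they have the same type.* Their bundles have the same rank for this type. By (c), the bundles share more than $d$ items, which is impossible.

*Case 2: they have different types.* Together with the holder of the large bundle, we have three content agents, one of each type. Let $\mu$ be the smallest of the nine ranks of their three bundles. By (a), two of these agents give rank $\mu$ to the same bundle. One of the two is not its holder. Being content, this agent also gives rank $\mu$ to their own bundle. This contradicts (c) in the same way. ⋄

We now prove the main result.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For all $n\ge3$, $m\ge2$, $d\ge0$ and admissible types, there is a problem with $m$ generally bad items and non-zero marginals such that:*

- *agents of the same type have the same cost;*
- *in every EFX allocation with at most $d$ copies, each bundle has at most $d+C\log^*m$ items.*

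*The costs can be weighted coverage functions. Alternatively, for any given $\alpha\ge1$, they can be supermodular and the bound then holds for every $\alpha$-EFX allocation with at most $d$ copies.*

*Proof.* Take $s$ and $\chi$ from Lemma 2 with $t=m$, and let $q=s+d+1$. The *colour* of a $q$-set of items is the $\chi$-colour of its $s$ smallest members. The *head* of a bundle consists of its $d+1$ largest members, or all of them if there are fewer. Define
$$h_i(S)=\max\{\min Q: Q\subseteq S,\ |Q|=q,\ Q\text{ has colour }i\},$$
with $h_i(S)=0$ if there is no such $Q$. Further, let
$$r_i(S)=2^{m+1}h_i(S)+\sum_{o\in\mathrm{head}(S)}2^o.$$
Both terms are non-decreasing, and the second is below $2^{m+1}$. Thus $r_i$ is a rank, and its value determines both $h_i(S)$ and the head of $S$.

Declare $S$ large if $|S|>q$. We verify the conditions of Lemma 3 with $k=1$. Write the members of $S$ as $y_1>y_2>\cdots$.

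*Condition (a).* If $|S|<q$, all three values $h_i(S)$ are zero. If $|S|=q$, exactly two are zero.

Now let $|S|>q$, and let $j$ be the colour of $\{y_1,\dots,y_q\}$. Then $h_j(S)=y_q$, and $h_i(S)\le y_{q+1}$ for $i\ne j$. By Lemma 2, the $s+1$ items $y_{d+2},\dots,y_{q+1}$ contain an $s$-set of $\chi$-colour $i$. Adding the head gives a $q$-set of colour $i$. Hence $h_i(S)=y_{q+1}$ for both $i\ne j$.

The second term of $r_i$ is common to all types, so (a) follows.

*Condition (b).* We have just seen that, for large $S$ and every $i$, the value $h_i(S)$ is attained by a $q$-set containing the head. Deleting an item outside this set changes neither term of $r_i$. So $S$ is $i$-loose.

Next, let $S$ be $j$-heavy but not large. Then $h_j(S)>0$, so $S$ is a $q$-set of colour $j$. For $i\ne j$, we have $h_i(S)=0$. Deleting $y_q$ preserves this value and the head. Again, $S$ is $i$-loose.

*Condition (c).* A heavy bundle has at least $q$ items. Equal ranks imply equal heads, and hence $d+1$ common items.

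By Lemma 3, every allocation with at most $d$ copies and a large bundle has $r_i(A_a\setminus\{o\})>r_i(A_b)$ for some agents $a,b$ and some $o\in A_a$, where $i$ is the type of $a$. Under the costs of Lemma 1, this violates EFX or $\alpha$-EFX, respectively. Each bundle therefore has at most $q=d+O(\log^*m)$ items. ⋄

In particular, covering all items in such a problem requires $d\ge m/n-C\log^*m$.

### 6.2 Any number of agents: possibility

The iterated logarithm in Theorem 1 cannot be improved. The reason is that every large problem contains a small one in which it does not matter which item an agent deletes.

We use Ramsey's theorem. If the $t$-subsets of a set of size at least $R(t,\ell,N)$ are coloured with $N$ colours, then some $\ell$-subset has all its $t$-subsets of one colour. The tower bound of Erdős and Rado (1952) gives
$$\log^*R(t,\ell,N)=O(t+\log^*\ell+\log^*N).\tag{2}$$

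**Theorem 2.** *For fixed $n$, every problem with $m$ generally bad items has an EF1X, and hence EFX, allocation without copies that covers $\Omega(\log^*m)$ items.*

*Proof.* Fix $t$. Colour each set $x_1<\dots<x_t$ by the outcomes ($<$, $=$ or $>$) of all comparisons between
$$c_i(\{x_1,\dots,x_a\})\quad\text{and}\quad c_i(\{x_{a+1},\dots,x_{a+b}\}),$$
for $i\in[n]$ and $a,b\ge0$ with $a+b\le t$. There are at most $3^{n(t+1)^2}$ colours. By (2), for large $m$ we can choose $t=\Omega(\log^*m)$ so that there is a monochromatic set of size $(n+1)t$.

Cut this set into consecutive parts $U_1,\dots,U_{n+1}$ of size $t$. Suppose that $p<p'\le n$, $X\subseteq U_p$, $Y\subseteq U_{p'}$ and $|X|+|Y|\le t$. We can extend $X\cup Y$ to a $t$-set using items of $U_{n+1}$. Consequently:

> (∗) Each agent's comparison between $X$ and $Y$ depends only on $|X|$ and $|Y|$.

We maintain bundles $B_p\subseteq U_p$ for $p\in[n]$, and an EF1X assignment of these bundles to the agents. Initially, all bundles are empty. We repeat the following step $t$ times.

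Each agent points to the holder of one of their cheapest bundles. The resulting graph has a cycle, possibly a loop. Give each agent on the cycle the bundle they point to. These agents now envy nobody, and the other agents keep their bundles. The assignment is thus still EF1X.

Pick an agent $i$ on the cycle, holding $B_p$, and add an unused item of $U_p$ to this bundle. Deleting any one item from the enlarged bundle leaves a subset of $U_p$ with the size of the old $B_p$. By (∗), this subset costs $i$ no more than any other bundle. For the other agents, the enlarged bundle has not become cheaper. So EF1X is preserved.

After $t$ steps, we have covered $t$ items. ⋄

With $d$ copies, we may instead give every agent the same $\lfloor d/(n-1)\rfloor$ items. This allocation is envy-free. Taking the better of the two allocations matches Theorem 1.

**Corollary 1.** *Fix $n\ge3$ and let $0\le d\le m$. For generally bad items, the largest number of items that can always be covered by an EFX allocation with at most $d$ copies is $\Theta(d+\log^*m)$. The same holds within the submodular costs and within the supermodular costs.*

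### 6.3 Shared valuations and additional goods

**Corollary 2.** *Fix a partition of the agents into groups. Consider problems with generally bad items in which the members of each group share a valuation. If some group has at least $n-1$ members, a complete EFX allocation always exists. Otherwise, the number of items that can always be covered by an EFX allocation without copies is $\Theta(\log^*m)$.*

*Proof.* In the first case, take a complete EFX allocation for $n$ agents who all have the large group's valuation (Bérczi et al., 2020, Theorem 3). Let the remaining agent, if any, choose a bundle first.

In the second case, two groups of at least two members give admissible types. With three or more groups, we merge them into three non-empty types, which are also admissible. Theorems 1 and 2 apply. ⋄

**Corollary 3.** *Fix $n\ge3$. Suppose that each item is generally good or generally bad for each agent. The number of items that can always be covered by an EFX allocation without copies is $\Theta(\log^*m)$.*

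*Proof.* Theorem 1 gives the upper bound. For the lower bound, keep at least $m/2^n$ items that are generally good for exactly the same set $G$ of agents. If $G$ is empty, apply Theorem 2. Otherwise, allocate all but at most $n-1$ of these items among $G$, using the result of Chaudhury et al. (2021). The other agents receive nothing. They neither envy nor are envied. ⋄

## 7 EF$k$X: generally bad items

We next let an envious agent delete any $k$ items instead of any one. The guarantee remains $o(m)$ whenever $k=o(m/\log^*m)$.

**Theorem 3.** *Let $n\ge3$ and $1\le k\le m$. There is a problem with $m$ generally bad items in which each bundle of every EF$k$X allocation with fewer than $k$ copies has $O(\sqrt{km\log^*m})$ items.*

*Moreover, for every $n\ge3$ and $\varepsilon>0$, there is $\delta>0$ such that, for all large $m$ and $k=\lceil\delta m\rceil$, there is a problem in which every such allocation covers at most $\varepsilon m$ items.*

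*In both statements, the costs can be weighted coverage functions. For any given $\alpha$, both statements hold for $\alpha$-EF$k$X with supermodular costs.*

*Proof.* Divide the items into $t\ge2$ *blocks* of size at most $\lceil m/t\rceil$. Apply Lemma 2 to colour the $s$-sets of blocks. A *token* is a $k$-subset of one block. Give the tokens distinct weights $1,\dots,W$.

A block is *present* in $S$ if $S$ contains one of its tokens. Its *height* in $S$ is the largest weight of such a token. We define $r_i(S)$ in two cases.

- If some $s$-set of present blocks has colour $i$, then $r_i(S)$ is $W$ plus the smallest height in this set, maximized over all such sets.
- Otherwise, $r_i(S)$ is the largest height, or zero if no block is present.

These functions are ranks. Declare $S$ large if more than $s$ blocks are present. We verify Lemma 3 with $d=k-1$. Let $y_1>y_2>\cdots$ be the heights in $S$.

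*Condition (a).* With fewer than $s$ present blocks, all three ranks agree. With exactly $s$, two ranks equal $y_1$ and the third exceeds $W$. With more than $s$, one rank is $W+y_s$. By Lemma 2, the other two are $W+y_{s+1}$.

*Condition (b).* If $S$ is large, some present block lies outside an $s$-set attaining $r_i(S)$. Deleting a token of this block preserves the rank. If $S$ is $j$-heavy but not large, its present blocks form an $s$-set of colour $j$. For $i\ne j$, we have $r_i(S)=y_1$. We may then delete a token of any present block other than the highest.

*Condition (c).* A heavy bundle has positive ranks, and a positive rank identifies a token in the bundle. Equal ranks therefore imply $k$ common items.

By Lemmas 1 and 3, each bundle has at most $s$ present blocks. Its size is thus at most
$$s\lceil m/t\rceil+(k-1)t.$$

For the first statement, take $t=\max\{2,\lceil\sqrt{m\log^*m/k}\,\rceil\}$. For the second, choose a constant $t$ with $ns/t\le\varepsilon/3$, which is possible because $s=O(\log^*t)$. Let $\delta=\varepsilon/(3nt)$. At most $2\varepsilon m/3+ns$ items are then covered. ⋄

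## 8 EFX: identical general valuations

Two agents can divide generally good items, or generally bad items, completely under EFX. We show that this fails when both kinds occur, even if the agents agree on every bundle.

### 8.1 Complete allocations: impossibility

**Theorem 4.** *There is a problem with two agents, identical valuations, non-zero marginals, two generally good items and two generally bad items in which no complete allocation is EFX.*

*Proof.* Let the goods be $a,b$ and the bads be $c,d$. We write sets as strings. The common valuation $u$ is as follows.

| goods \ bads | $\emptyset$ | $c$ | $d$ | $cd$ |
|---|---|---|---|---|
| $\emptyset$ | 0 | −1 | −4 | −5 |
| $a$ | 6 | 3 | 5 | 1 |
| $b$ | 4 | 2 | −2 | −3 |
| $ab$ | 10 | 8 | 9 | 7 |

Adding $a$ or $b$ always raises the value, and adding $c$ or $d$ always lowers it. Up to swapping the agents, there are eight complete allocations. In each, one deletion fails to eliminate the envy.

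| envied bundle | envious bundle | deleted item | remaining envy |
|---|---|---|---|
| $abcd$ | $\emptyset$ | $b$ | $u(acd)=1>0$ |
| $abc$ | $d$ | $b$ | $u(ac)=3>-4$ |
| $abd$ | $c$ | $b$ | $u(ad)=5>-1$ |
| $ab$ | $cd$ | $b$ | $u(a)=6>-5$ |
| $ac$ | $bd$ | $a$ | $u(c)=-1>-2$ |
| $b$ | $acd$ | $d$ | $4>3=u(ac)$ |
| $a$ | $bcd$ | $c$ | $6>-2=u(bd)$ |
| $ad$ | $bc$ | $c$ | $5>4=u(b)$ |

⋄

This problem has no mixed items. It therefore settles both open EFX cases of Aleksandrov (2020).

### 8.2 Adding and removing items: impossibility

**Theorem 5.** *For each $k\ge1$, there is a problem with two agents, identical valuations, non-zero marginals and $m=20k$ generally good/bad items in which every EFX allocation removes more than $k$ items or uses at least $k$ copies.*

*Proof.* Replace each $x\in\{a,b,c,d\}$ by a family $M_x$ of $5k$ items. Let $\pi(S)$ be the set of those $x$ with $|S\cap M_x|\ge3k$. Give the $k$-subsets of $M_a$ distinct weights $1,\dots,Z$. Let $z(S)$ be the largest weight of one contained in $S$, or zero if there is none. With $L=Z+m+1$, define
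$$v(S)=L^2u(\pi(S))+Lz(S)+|S\cap(M_a\cup M_b)|-|S\cap(M_c\cup M_d)|.$$
Items in $M_a\cup M_b$ have positive marginals, and the others have negative marginals. Bundles are compared first by $u\circ\pi$ and then by $z$.

Let $(A,B)$ remove at most $k$ items and use fewer than $k$ copies. The sets $\pi(A)$ and $\pi(B)$ are disjoint. If $x$ belongs to neither, each bundle contains more than $k$ items of $M_x$.

*Case 1: $\pi(A)=\pi(B)=\emptyset$.* Both bundles contain a $k$-subset of $M_a$, but they share none. So we may assume $z(A)>z(B)$. Deleting an item of $M_b$ from $A$ leaves the envy in place.

*Case 2: otherwise.* As $u$ is injective, we may assume $u(\pi(A))>u(\pi(B))$. Suppose that some $x$ belongs to neither set. If $x$ is a good, delete an item of $M_x$ from $A$. If it is a bad, delete one from $B$. This changes neither $\pi(A)$ nor $\pi(B)$, so EFX fails.

It remains to consider the case where $\pi(A)$ and $\pi(B)$ partition $\{a,b,c,d\}$. The table in Theorem 4 gives an $x$ whose deletion leaves the envy under $u$. Delete one item of $M_x$ from the corresponding bundle. Its image under $\pi$ either stays the same or loses $x$. In both cases, the envy remains. ⋄

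## 9 Discussion

All our counterexamples are non-additive, and they imply no impossibility for additive valuations. The multiplicative statements use supermodular costs. We do not claim them for submodular costs. The constant in Theorem 1 is large, and we have not tried to optimize it. Example 2 shows that substantial removal can be necessary in small problems too.

Our results concern EFX. Aleksandrov (2020) proposed the alternative EFX$^\pm$, in which a bad is added to the envied bundle instead of being deleted from the envious one. Lemma 3 does not apply to it, because an item that is irrelevant in one bundle may be decisive in another. We do not know whether removing a number of items that depends only on $n$ guarantees EFX$^\pm$ for generally bad items.

We also leave a gap for EF$k$X. For fixed $k\ge2$ and $n\ge3$, the guarantee lies between $\Omega(\log^*m)$ and $O(\sqrt{m\log^*m})$.

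## 10 Conclusion

We asked how far the resources must change before an EFX allocation exists under general valuations. For goods, it is known that removing $n-1$ items suffices. For bads and any fixed $n\ge3$, the guaranteed number of covered items is $\Theta(\log^*m)$, and adding $d\le m$ copies raises it only to $\Theta(d+\log^*m)$. With goods and bads together, even two identical agents may need a linear number of changes.

## References

- H. Akrami, B. R. Chaudhury, J. Garg, K. Mehlhorn and R. Mehta. Fair and efficient allocation of indivisible chores with surplus. *IJCAI*, 2023.
- H. Akrami, S. Mackenzie, A. Mayorov, K. Mehlhorn, S. Srinivas, M. Suzuki and C. Weidenbach. EFX need not exist. arXiv:2604.18216, 2026.
- H. Akrami, R. Rezvan and M. Seddighin. An EF2X allocation protocol for restricted additive valuations. *IJCAI*, 2022.
- M. Aleksandrov. Envy-freeness up to one item: Shall we add or remove resources? arXiv:2006.11312, 2020.
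- H. Aziz, I. Caragiannis, A. Igarashi and T. Walsh. Fair allocation of indivisible goods and chores. *IJCAI*, 2019.
- K. Bérczi, E. R. Bérczi-Kovács, E. Boros, F. T. Gedefa, N. Kamiyama, T. Kavitha, Y. Kobayashi and K. Makino. Envy-free relaxations for goods, chores, and mixed items. arXiv:2006.04428, 2020.
- U. Bhaskar, G. Kumar, Y. Pandit and Rakshitha. EF1 allocations for identical trilean and separable single-peaked valuations. arXiv:2411.19881, 2024.
- U. Bhaskar, A. R. Sricharan and R. Vaish. On approximate envy-freeness for indivisible chores and mixed resources. *APPROX*, 2021.
- I. Caragiannis, D. Kurokawa, H. Moulin, A. D. Procaccia, N. Shah and J. Wang. The unreasonable fairness of maximum Nash welfare. *EC*, 2016.
- C. P. Chambers and F. Echenique. Supermodularity and preferences. *Journal of Economic Theory* 144, 2009.
- B. R. Chaudhury, T. Kavitha, K. Mehlhorn and A. Sgouritsa. A little charity guarantees almost envy-freeness. *SIAM Journal on Computing* 50, 2021.
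- V. Christoforidis and C. Santorinaios. On the pursuit of EFX for chores: Non-existence and approximations. arXiv:2406.10752, 2024.
- R. Cole and U. Vishkin. Deterministic coin tossing with applications to optimal parallel list ranking. *Information and Control* 70, 1986.
- P. Erdős and R. Rado. Combinatorial theorems on classifications of subsets of a given set. *Proceedings of the London Mathematical Society*, 1952.
- W. He and B. Tao. EFX for additive chores: Nonexistence, Pareto incompatibility, and bi-valued existence. arXiv:2606.08872, 2026.
- H. Hosseini, S. Sikdar, R. Vaish and L. Xia. Fairly dividing mixtures of goods and chores under lexicographic preferences. *AAMAS*, 2023.
- S. Ma and X. Wu. MMS allocation for chores with item disposals. arXiv:2610.25320, 2026.
- M. Naor and L. Stockmeyer. What can be computed locally? *SIAM Journal on Computing* 24, 1995.
- P. Pudlák, V. Rödl and W. J. Wesley. A lower bound on the Ramsey number $R_k(k+1,k+1)$. Preprint, 2024.
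- B. Tao, X. Wu, Z. Yu and S. Zhou. On the existence of EFX (and Pareto-optimal) allocations for binary chores. *Theoretical Computer Science*, 2025.
- S. Zhou and X. Wu. Approximately EFX allocations for indivisible chores. *Artificial Intelligence*, 2024. arXiv:2109.07313.
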